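\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\Bw}{\mathbb B_w}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Threshold-indexability of real-state restless bandits\\
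without marginal-resource positivity: an exact characterization\\
and the average-cost Kalman-filter bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whittle's index policy for restless bandits presupposes that each project is
indexable. For projects with real interval state spaces, Ni\~no-Mora (2026)
characterized threshold-indexability under three main hypotheses: a
dynamic-programming description of optimal actions, strict positivity of the
marginal resource metric, and an integration-by-parts identity at every
threshold. For discrete-time Markov projects, this paper replaces them by two
conditions: the identity at the all-active policy alone, and positivity of
certain integrals of the marginal resource metric. The metric itself may vanish
or be negative. The conditions yield an explicit solution of the discounted or
average optimality equation. They are also necessary, always under discounting
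and under a uniform ergodicity assumption for the average criterion. A
vanishing-discount theorem is derived and used to prove that the scalar
Kalman-filter bandit is threshold-indexable under the long-run average
criterion, which had been left open. Its Whittle index is continuous, strictly
increasing, and given by a single formula at all states. The earlier theorem
cannot yield this result, because the positivity conjectured for that model is
shown to be false.
\end{abstract}

\section{Introduction}

\subsection{Restless bandits and threshold-indexability}

In the restless bandit model of Whittle \cite{whit88}, several projects compete
for a resource, and each evolves whether it is active or passive. Charging a
price $\lambda$ for the resource separates the problem into single-project
problems. A project is \emph{indexable} if each state $x$ has a critical price,
its Whittle index, below which activity is optimal and above which passivity is
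optimal. When states are real numbers, one also wants the optimal policies to be
threshold policies. The two properties together are called
\emph{threshold-indexability}.

\subsection{The PCL route and its hypotheses}

The method of partial conservation laws (PCLs) establishes both properties at
once. Ni\~no-Mora developed it for finite state spaces in \cite{nm01}, for
countable ones in \cite{nm06}, and for discounted real-state projects in
\cite{nm20}. Our starting point is its criterion-agnostic form,
\cite[Theorem~3.6]{nm26}.

Let $f_x(z)$ and $g_x(z)$ be the additional reward and resource that result from
being active rather than passive in state $x$, when threshold $z$ is used
afterwards. That theorem assumes that optimal policies exist and are described
by Q-values, that $f_x$ and $g_x$ are c\`adl\`ag, and that
\begin{align*}
\textup{(PCLI1)}\quad & g_x(z)>0 \text{ for all } x,z,
\text{ except at diagonal points where } f_x(x)=g_x(x)=0;\\
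\textup{(PCLI3b)}\quad & f_x(z)-m(z)g_x(z)=\int_z^x g_x(y)\dd m(y)
\text{ for all } x,z.
\end{align*}
Here $m$ is the marginal productivity (MP) index, equal to $f_x(x)/g_x(x)$ where
this ratio is defined. The conclusion is that the project is threshold-indexable
with index $m$ iff $m$ is continuous and nondecreasing, and unbounded when the
all-passive policy is inadmissible. Neither displayed hypothesis is shown there
to be necessary, and the theorem is silent when either fails.

\subsection{An exact characterization}

Let $m$ be continuous and nondecreasing, with generalized inverse $\zeta$. We
show that two conditions suffice for threshold-indexability with index $m$.
Condition (V) is (PCLI3b) for one policy, the all-active one. Condition (P) asks
that $\mu\mapsto g_x(\zeta(\mu))$ have a positive mean over each price interval
with endpoint $m(x)$. The resulting Theorem~\ref{the:main} improves on
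\cite[Theorem~3.6]{nm26} in four respects.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Pointwise positivity is removed. The marginal resource metric may vanish
or be negative on open sets, and no exceptional set has to be identified.
\item The identity (PCLI3b) is checked at one threshold and then follows at all
others. Rewards have to be evaluated under one policy only.
\item The optimality equation is solved rather than assumed, and c\`adl\`ag
regularity is replaced by measurability and local boundedness.
\item The conditions are necessary. For discounted projects this needs no
further hypothesis.
\end{enumerate}
The theorem concerns discrete-time Markov projects. Improvement (i) also holds
in the abstract framework of \cite{nm26}, where (P) is the exact replacement for
(PCLI1); see Proposition~\ref{pro:abstract}.

\subsection{Application and scope}

The Kalman-filter bandit was formulated in \cite{lascala06}, and its
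continuous-time version was solved in \cite{leny11}. In discrete time, Dance and
Silander \cite{ds19} proved threshold-indexability under discounting. The
average-cost case is left open in \cite[\S5.3]{nm26}, where it is reduced to
three conjectures and an optimality assumption. We show that the first
conjecture, which is (PCLI1), is false. We then use Theorem~\ref{the:main} to
prove that the model is nevertheless threshold-indexable, with index
\[
m(z)=\sum_{t\ge0}\int_{\phi_1(z)}^{\phi_0(z)}(T_z^t)'(y)\dd y .
\]
Here $\phi_0,\phi_1$ are the passive and active variance updates, and $T_z$ is
the state map of the $z$-threshold policy. The second conjecture and both
identities of the third follow. We do not examine the c\`adl\`ag clause of the
third conjecture for the marginal metrics, since it is no longer needed.

\subsection{Related tools and paper organization}

For finite-state projects, Gast, Gaujal and Khun \cite{ggk23} give an exact
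indexability test that follows the advantage of activation as the price
increases, without requiring PCL-indexability. Condition (P) is a real-state
counterpart of their sign check. Recovering a value function by integrating in a
parameter is the envelope method \cite{ms02}, and its pairing with an integrated
sign condition parallels integral monotonicity in mechanism design \cite{pst14}.
The marginal identity itself comes from \cite[Lemma~22]{nm20}. In the
application we rely on the discounted theorem of \cite{ds19}, and we adapt
classical rotation-number arguments for maps with a gap \cite{keener80}.

Section~\ref{s:frame} sets out the model. Section~\ref{s:main} proves the
characterization. Section~\ref{s:vd} treats vanishing discount, and
Section~\ref{s:kf} treats the Kalman-filter bandit. Section~\ref{s:concl}
concludes.

\section{Performance-metric framework}
\label{s:frame}

\subsection{Project model and \texorpdfstring{$\lambda$}{lambda}-price problems}

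The state space is $\X=\{x\in\R:\ell\le x\le u\}$, with
$-\infty<\ell<u\le\infty$. Action $a\in\{0,1\}$ in state $x$ earns $r(x,a)$,
consumes $c(x,a)$, and moves the state according to a Borel transition kernel,
whose expectation operator is $\K^a$. The discount factor is $\beta\in(0,1]$,
where $\beta=1$ stands for the average criterion. No continuity of the data is
assumed.

Fix a Borel weight $w\ge1$. Let $\Bw$ be the space of Borel functions with
$\|h\|_w\triangleq\sup|h|/w<\infty$. We assume that $r(\cdot,a)$, $c(\cdot,a)$
and $\K^aw$ belong to $\Bw$. Whenever a factor $\beta<1$ is used, we impose the
usual growth condition: $\beta\K^a\tilde w\le b\tilde w$ for $a=0,1$, some
$b<1$, and some weight $\tilde w$ with $\tilde w/w$ and $w/\tilde w$ bounded.
For bounded data one can take $w=\tilde w=1$.

A \emph{solution at price $\lambda$} is a pair
$(\rho_\lambda,h_\lambda)\in\R\times\Bw$, with $\rho_\lambda=0$ if $\beta<1$,
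satisfying
\begin{equation}
\label{eq:oe}
\rho_\lambda+h_\lambda(x)=\max_{a\in\{0,1\}}Q_\lambda(x,a),\qquad
Q_\lambda(x,a)\triangleq r(x,a)-\lambda c(x,a)+\beta\K^ah_\lambda(x).
\end{equation}
Its \emph{action difference} is
$v_\lambda\triangleq Q_\lambda(\cdot,1)-Q_\lambda(\cdot,0)$. If $\beta<1$, the
solution is unique and $h_\lambda$ is the optimal value function
$V^*_{\beta,\lambda}$. If $\beta=1$, optimal actions are by definition the
maximizers in \eqref{eq:oe} for the chosen solution, as in
\cite[\S4.1]{nm26}. For bounded $w$, telescoping \eqref{eq:oe} shows that
$\rho_\lambda$ is then the optimal average reward and that these actions attain
it. We check this separately for the unbounded model of Section~\ref{s:kf}.

\subsection{Threshold policies and their metrics}

The ordered threshold set $\Z$ consists of a least element $\ell^-$, the points
of $\X$, and possibly $\infty$. The last is included when $u=\infty$ and the
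all-passive policy is admissible, as it always is for $\beta<1$. The $z$-policy
takes action $a_z(x)\triangleq\ind\{x>z\}$, so $\ell^-$ is the all-active
policy.

Let $\pi\colon\X\to[0,1]$ be a Borel activation probability and $q(x,a)$ a
one-step function. Write $P_\pi\triangleq(1-\pi)\K^0+\pi\K^1$ and
$q_\pi\triangleq(1-\pi)q(\cdot,0)+\pi q(\cdot,1)$. An \emph{evaluation} of $q$
under $\pi$ is a pair $(\gamma,\eta)\in\R\times\Bw$, with $\gamma=0$ if
$\beta<1$, such that
\[
\gamma+\eta=q_\pi+\beta P_\pi\eta .
\]
Its \emph{marginal metric} is $q(\cdot,1)-q(\cdot,0)+\beta(\K^1-\K^0)\eta$.

\begin{assumption}[Threshold metrics]
\label{ass:metrics}
For each $z\in\Z$, an evaluation $(\gamma(z),\eta(\cdot,z))$ of $c$ under $a_z$
is given. These are jointly Borel and satisfy
$\sup_{y\le z}\{|\gamma(y)|+\|\eta(\cdot,y)\|_w\}<\infty$ for every $z\in\Z$. An
evaluation $(\gamma^r,\eta^r)$ of $r$ under the all-active policy is also given.
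\end{assumption}

The corresponding marginal metrics are denoted by $g_x(z)$ and $f_x(\ell^-)$.
For $\beta<1$ the assumption holds automatically, with
$\eta(x,z)=G_{\beta,x}(z)$ and $\eta^r(x)=F_{\beta,x}(\ell^-)$. Here
$G_{\beta,x}(z)$ and $F_{\beta,x}(z)$ are the discounted resource and reward of
the $z$-policy started at $x$. For $\beta=1$ the evaluations are gain--bias
pairs.

The next assumption is not needed for verification, and it is void for
$\beta<1$. Put $|h|_w\triangleq\inf_{k\in\R}\|h-k\|_w$.

\begin{assumption}[Uniform ergodicity when $\beta=1$]
\label{ass:erg}
If $\beta=1$, then for each $z\in\Z$ there are $n\ge1$ and
$\varepsilon\in(0,1)$ such that, for every $\pi\ge a_z$, the operator
$M_\pi\triangleq n^{-1}\sum_{t<n}P_\pi^t$ satisfies
$|M_\pi h|_w\le(1-\varepsilon)|h|_w$ on $\Bw$.
\end{assumption}

For $w=1$, a Doeblin minorization of the kernels $M_\pi$ with a common constant
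is enough.

\subsection{Candidate indices and threshold-indexability}

\begin{definition}[Threshold-indexability]
\label{def:ti}
A \emph{candidate index} is a continuous nondecreasing function
$m\colon\X\to\R$, required to be unbounded if $u=\infty$ and $\infty\notin\Z$.
The project is \emph{threshold-indexable with index $m$} if $m$ is a candidate
index and \eqref{eq:oe} has solutions with
\begin{equation}
\label{eq:sign}
\sgn v_\lambda(x)=\sgn(m(x)-\lambda),\qquad x\in\X,\ \lambda\in\R .
\end{equation}
\end{definition}

This agrees with \cite[Definition~3]{nm26}. Indeed, \eqref{eq:sign} is
indexability, and \cite[Lemma~3.7]{nm26} says that an indexable project is
thresholdable iff its index is a candidate index. The optimal threshold maps are
then the generalized inverses of $m$.

We use the inverse $\zeta(\mu)\triangleq\sup\{x\in\X:m(x)\le\mu\}\in\Z$, with
$\sup\varnothing=\ell^-$. It satisfies
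\begin{equation}
\label{eq:inv}
a_{\zeta(\mu)}(x)=\ind\{\mu<m(x)\}.
\end{equation}
All integrals below are oriented. Define the \emph{integrated marginal resource
metric} by
\begin{equation}
\label{eq:Gamma}
\Gamma_x(\lambda)\triangleq\int_\lambda^{m(x)}g_x(\zeta(\mu))\dd\mu .
\end{equation}
The map $\zeta$ carries Lebesgue measure on $m(\X)$ to the Lebesgue--Stieltjes
measure $\mathrm dm$. Hence $\Gamma_x(m(z))=\int_z^xg_x(y)\dd m(y)$ for
$z\in\X$.

\section{Indexability conditions and characterization theorem}
\label{s:main}

\subsection{The two conditions}

For a candidate index $m$, consider
\begin{align}
f_x(\ell^-)-m(\ell)g_x(\ell^-)&=\int_\ell^xg_x(y)\dd m(y),
&&x\in\X, \tag{V}\\
\sgn\Gamma_x(\lambda)&=\sgn(m(x)-\lambda),
&&x\in\X,\ \lambda\in\R. \tag{P}
\end{align}
Condition (V) is a Volterra--Stieltjes equation for $m$ and is a single instance
of (PCLI3b). Condition (P) follows from (PCLI1), which makes the integrand in
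\eqref{eq:Gamma} positive almost everywhere.

\subsection{Verification and characterization theorem}

We build a trial solution of \eqref{eq:oe} by starting from the all-active
policy and integrating the resource metrics in the price. With
$\lambda_0\triangleq m(\ell)$, set
\begin{equation}
\label{eq:trial}
\begin{split}
\rho_\lambda&\triangleq\gamma^r-\lambda_0\gamma(\ell^-)
-\int_{\lambda_0}^\lambda\gamma(\zeta(\mu))\dd\mu,\\
h_\lambda(x)&\triangleq\eta^r(x)-\lambda_0\eta(x,\ell^-)
-\int_{\lambda_0}^\lambda\eta(x,\zeta(\mu))\dd\mu .
\end{split}
\end{equation}
Then $h_\lambda\in\Bw$. Replacing $\lambda_0$ by a smaller number leaves both
expressions unchanged. Two lemmas precede the theorem.

\begin{lemma}[Residual identity]
\label{lem:res}
Under Assumption~\ref{ass:metrics} and \textup{(V)}, the pair \eqref{eq:trial}
satisfies, for all $x$, $a$ and $\lambda$,
\begin{equation}
\label{eq:res}
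Q_\lambda(x,a)-h_\lambda(x)-\rho_\lambda
=\bigl(a-\ind\{\lambda<m(x)\}\bigr)\,\Gamma_x(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The evaluation equations and the definition of the marginal metrics give
\begin{align*}
c(x,a)+\beta\K^a\eta(\cdot,z)(x)-\eta(x,z)-\gamma(z)&=(a-a_z(x))\,g_x(z),\\
r(x,a)+\beta\K^a\eta^r(x)-\eta^r(x)-\gamma^r&=(a-1)\,f_x(\ell^-).
\end{align*}
Put $\psi(\mu)\triangleq(a-\ind\{\mu<m(x)\})\,g_x(\zeta(\mu))$. The bound in
Assumption~\ref{ass:metrics} lets us interchange $\K^a$ and the price integral.
By \eqref{eq:inv}, the left side of \eqref{eq:res} therefore equals
\[
(a-1)\bigl[f_x(\ell^-)-\lambda_0g_x(\ell^-)\bigr]
-\int_{\lambda_0}^\lambda\psi(\mu)\dd\mu .
\]
By (V), the first term is
$(a-1)\Gamma_x(\lambda_0)=\int_{\lambda_0}^{m(x)}\psi(\mu)\dd\mu$. The total is
thus $\int_\lambda^{m(x)}\psi(\mu)\dd\mu$. For $\mu$ strictly between $\lambda$
and $m(x)$ we have $\ind\{\mu<m(x)\}=\ind\{\lambda<m(x)\}$, which gives
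\eqref{eq:res}.
\end{proof}

\begin{lemma}[Stability of evaluations]
\label{lem:stab}
Let Assumption~\ref{ass:erg} hold, and fix $z\in\Z$. Consider equations
$\delta+E=e+\beta P_\pi E$ with $\pi\ge a_z$, $\delta\in\R$ and $e,E\in\Bw$,
where $\delta=0$ if $\beta<1$ and $E(\ell)=0$ if $\beta=1$.
\begin{enumerate}
\item There is a constant $C$, independent of $\pi$ and $e$, with
$|\delta|+\|E\|_w\le C\|e\|_w$.
\item If $\pi$ is fixed and $e_j\to0$ pointwise with $\sup_j\|e_j\|_w<\infty$,
then the corresponding solutions satisfy $\delta_j\to0$ and $E_j\to0$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\beta<1$, then $E=\sum_t\beta^tP_\pi^te$. Both claims follow from the growth
condition and dominated convergence.

Let $\beta=1$. Iterate the equation $t$ times and average over $t<n$. This gives
\[
E=Ne+M_\pi E+\text{constant},\qquad
N\triangleq n^{-1}\sum_{t<n}\sum_{s<t}P_\pi^s .
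\]
Hence $|E|_w\le\varepsilon^{-1}\|Ne\|_w$, and $N$ is bounded on $\Bw$ uniformly
in $\pi$. Since $E(\ell)=0$, we have $\|E\|_w\le(1+w(\ell))|E|_w$ and
$\delta=e(\ell)+P_\pi E(\ell)$. This proves (a).

For (b), write $E_j=\sum_{i<k}M_\pi^iNe_j+M_\pi^kE_j+\text{constant}$. The
finite sum tends to zero pointwise by dominated convergence. Subtracting the
values at $\ell$ gives
\[
\limsup_j|E_j(x)|\le(1-\varepsilon)^k\,(w(x)+w(\ell))\sup_j|E_j|_w .
\]
Let $k\to\infty$. The formula for $\delta$ then gives $\delta_j\to0$.
\end{proof}

\begin{theorem}[Verification and characterization without pointwise positivity]
\label{the:main}
Let Assumption~\ref{ass:metrics} hold, and let $m$ be a candidate index.
\begin{enumerate}
\item \textup{Verification.} If \textup{(V)} and \textup{(P)} hold, then
\eqref{eq:trial} solves \eqref{eq:oe} at every price, with
$v_\lambda(x)=\Gamma_x(\lambda)$. The project is threshold-indexable with index
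$m$.
\item \textup{Necessity.} Let Assumption~\ref{ass:erg} hold. If the project is
threshold-indexable with index $m$, then \textup{(V)} and \textup{(P)} hold.
The solutions in Definition~\ref{def:ti} are given by \eqref{eq:trial}, up to an
additive constant in each $h_\lambda$ when $\beta=1$.
\item \textup{Propagation.} If \textup{(V)} holds, then for each $z\in\X$ the
reward has an evaluation under $a_z$ whose marginal metric satisfies
\[
f_x(z)-m(z)g_x(z)=\int_z^xg_x(y)\dd m(y),\qquad x\in\X .
\]
In particular, $m(x)=f_x(x)/g_x(x)$ whenever $g_x(x)\ne0$.
\end{enumerate}
Consequently, a discounted project is threshold-indexable with index $m$ if and
only if \textup{(V)} and \textup{(P)} hold.
\end{theorem}

\begin{proof}
For part (a), subtracting \eqref{eq:res} for $a=0$ from \eqref{eq:res} for
$a=1$ gives $v_\lambda(x)=\Gamma_x(\lambda)$. The right side of \eqref{eq:res}
vanishes for $a=\ind\{\lambda<m(x)\}$. By (P), it equals $-|\Gamma_x(\lambda)|$
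for the other action. Hence \eqref{eq:oe} holds, and (P) is \eqref{eq:sign}.

For part (b), let $(\rho_\lambda,h_\lambda)$ denote solutions satisfying
\eqref{eq:sign}. If $\beta=1$, subtract constants so that $h_\lambda$,
$\eta(\cdot,z)$ and $\eta^r$ vanish at $\ell$. This does not change any marginal
metric. For $\lambda<\lambda'$, put
\[
\hat\gamma\triangleq\frac{\rho_\lambda-\rho_{\lambda'}}{\lambda'-\lambda},\qquad
\hat\eta\triangleq\frac{h_\lambda-h_{\lambda'}}{\lambda'-\lambda},\qquad
\hat g\triangleq\frac{v_\lambda-v_{\lambda'}}{\lambda'-\lambda}
=c(\cdot,1)-c(\cdot,0)+\beta(\K^1-\K^0)\hat\eta .
\]
Define a randomized policy by
\[
\pi(x)\triangleq
\begin{cases}
0,&m(x)\le\lambda,\\
v_\lambda(x)/(v_\lambda(x)-v_{\lambda'}(x)),&\lambda<m(x)\le\lambda',\\
1,&m(x)>\lambda'.
\end{cases}
\]
By \eqref{eq:sign}, $a_{\zeta(\lambda')}\le\pi\le a_{\zeta(\lambda)}$ and
$v_\lambda^+-v_{\lambda'}^+=\pi\,(v_\lambda-v_{\lambda'})$. Write \eqref{eq:oe}
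as $\rho_\lambda+h_\lambda=Q_\lambda(\cdot,0)+v_\lambda^+$ and subtract the same
equation at $\lambda'$. We obtain
\begin{equation}
\label{eq:secant}
\hat\gamma+\hat\eta=c(\cdot,0)+\beta\K^0\hat\eta+\pi\hat g
=c_\pi+\beta P_\pi\hat\eta .
\end{equation}
Thus the difference quotient is an evaluation of $c$ under $\pi$. By
Lemma~\ref{lem:stab}(a), $|\hat\gamma|$, $\|\hat\eta\|_w$ and $\|\hat g\|_w$ are
bounded for $\lambda,\lambda'$ in a bounded set. In particular, $\rho_\lambda$
and $h_\lambda(x)$ are locally Lipschitz in $\lambda$.

Now fix $\lambda$ and let $z=\zeta(\lambda)$. By \eqref{eq:secant}, the
differences $\delta=\hat\gamma-\gamma(z)$ and $E=\hat\eta-\eta(\cdot,z)$ satisfy
\[
\delta+E=(\pi-a_z)\hat g+\beta P_{a_z}E .
\]
The term $(\pi-a_z)\hat g$ is bounded in $\Bw$ and vanishes outside
$\{\lambda<m\le\lambda'\}$. It therefore tends to zero pointwise as
$\lambda'\downarrow\lambda$. By Lemma~\ref{lem:stab}(b), $\rho_\lambda$ and
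$h_\lambda(x)$ have right derivatives $-\gamma(\zeta(\lambda))$ and
$-\eta(x,\zeta(\lambda))$ at every $\lambda$.

At price $\lambda_0$, activation attains the maximum in \eqref{eq:oe} in every
state. So $(\rho_{\lambda_0},h_{\lambda_0})$ is an evaluation of
$r-\lambda_0c$ under the all-active policy. Normalized evaluations are unique by
Lemma~\ref{lem:stab}(a), so \eqref{eq:trial} holds at $\lambda_0$. Integrating
the derivatives gives \eqref{eq:trial} at every price. Fubini's theorem then
yields
\begin{equation}
\label{eq:vtrial}
v_\lambda(x)=f_x(\ell^-)-\lambda_0g_x(\ell^-)
-\int_{\lambda_0}^\lambda g_x(\zeta(\mu))\dd\mu .
\end{equation}
Since $v_{m(x)}(x)=0$, condition (V) follows, and
$v_\lambda(x)=\Gamma_x(\lambda)$. Now \eqref{eq:sign} is (P).

For part (c), put $\lambda=m(z)$. If $m(x)\ne\lambda$, then
$a_z(x)=\ind\{\lambda<m(x)\}$, and otherwise $\Gamma_x(\lambda)=0$. So the right
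side of \eqref{eq:res} vanishes at $a=a_z(x)$, which says that \eqref{eq:trial}
is an evaluation of $r-\lambda c$ under $a_z$. Adding
$\lambda(\gamma(z),\eta(\cdot,z))$ gives an evaluation of $r$, with marginal
metric $\Gamma_x(\lambda)+\lambda g_x(z)$.

The final assertion holds because both assumptions are automatic for $\beta<1$.
\end{proof}

The replacement of (PCLI1) by (P) does not depend on the Markov structure. In
the abstract framework of \cite[\S2]{nm26}, the metrics are primitive data
subject to Assumption~2.1 of that paper. That assumption states that optimal
stationary deterministic policies exist, that the sign of a function
$v^*_\lambda$ identifies the optimal actions, and that a stationary
deterministic policy using only optimal actions is optimal. It also states that
such a policy is optimal iff its marginal net metric $f-\lambda g$ is
nonnegative where it is active and nonpositive where it is passive. In that case
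this metric can serve as $v_\lambda^*$.

\begin{proposition}[Criterion-agnostic form]
\label{pro:abstract}
In that framework, let $m$ be a candidate index satisfying \textup{(PCLI3b)},
with each $g_x\circ\zeta$ locally integrable. Then the project is
threshold-indexable with index $m$ iff \textup{(P)} holds.
\end{proposition}

\begin{proof}
Let $z=\zeta(\lambda)$, and read $m(\ell^-)$ as $m(\ell)$ and $m(\infty)$ as
$\sup m$. Either $m(z)=\lambda$, or $\zeta$ equals $z$ strictly between
$\lambda$ and $m(z)$. In both cases (PCLI3b) gives
\[
f_x(z)-\lambda g_x(z)=\Gamma_x(m(z))+(m(z)-\lambda)g_x(z)=\Gamma_x(\lambda).
\]
If (P) holds, the $z$-policy is therefore optimal, and
$v_\lambda^*(x)=\Gamma_x(\lambda)$ has the signs in \eqref{eq:sign}. Conversely,
if $m$ is the Whittle index, the $z$-policy uses only optimal actions by
\eqref{eq:inv}. Hence it is optimal and $\Gamma_x(\lambda)$ can serve as
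$v^*_\lambda(x)$, which gives (P).
\end{proof}

\subsection{How much positivity is needed}

Condition (P) involves $m$, and hence the reward, whereas (PCLI1) is essentially
a condition on the dynamics and the resource. We next find the weakest condition
of the latter kind for strictly increasing indices.

\begin{proposition}[Sharp reward-free condition]
\label{pro:sharp}
Let $u<\infty$. Fix kernels and a resource function $c$ satisfying
Assumptions~\ref{ass:metrics} and~\ref{ass:erg}. The following are equivalent.
\begin{enumerate}
\item Whenever a reward and a strictly increasing candidate index $m$ satisfy
\textup{(V)}, the project is threshold-indexable with index $m$.
\item We have $g_x(z)\ge0$ for all $x,z$, with $g_\ell(\ell^-)>0$ and
$g_u(u)>0$. Moreover, $g_x$ does not vanish identically on any nonempty open
subinterval of $\X$ with endpoint $x$.
\end{enumerate}
\end{proposition}

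\begin{proof}
Every candidate index satisfies (V) for the reward
\begin{equation}
\label{eq:rm}
r(x,1)=0,\qquad r(x,0)=-m(\ell)g_x(\ell^-)-\int_\ell^xg_x(y)\dd m(y),
\end{equation}
whose all-active evaluation is zero. By Theorem~\ref{the:main}, (a) thus says
that (P) holds for every strictly increasing candidate index.

Each $g_x$ is bounded and right-continuous on $\X$. To see the latter, apply
Lemma~\ref{lem:stab}(b) to the normalized difference
$\eta(\cdot,z')-\eta(\cdot,z)$ as $z'\downarrow z$, with $\pi=a_z$ and
$e(x)=(a_{z'}(x)-a_z(x))g_x(z')$.

Assume (b). Then $g_x$ is positive on intervals arbitrarily close to $x$ on each
side within $\X$, and these have positive $\mathrm dm$-measure. Together with
$g\ge0$ and the two endpoint inequalities, this gives (P).

Assume (a). If $g_x(\ell^-)<0$ or $g_x(u)<0$, then (P) fails for large
$|\lambda|$. If $g_x(z)<0$ for some $z\in[\ell,u)$, then $g_x$ is negative on a
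nondegenerate compact interval $I$ not containing $x$. Give $m$ slope $1$ off
$I$ and a sufficiently large slope on $I$. Then (P) fails at $\lambda=m(y)$,
where $y$ is the endpoint of $I$ farther from $x$. Hence $g\ge0$. The rest of
(b) follows from (P) for $m(y)=y$.
\end{proof}

\begin{remark}[Negative marginal resource]
For a particular reward, even $g\ge0$ is unnecessary. Take $\X=[0,1]$,
$\beta=3/4$ and $c(x,a)=a$. Let states $x\le1/2$ be absorbing under both
actions. From $x>1/2$, let activity lead to $0$ and passivity to $1/8$. Then
$g_x(z)=-2$ if $x>1/2$ and $0\le z<1/8$, and $g_x(z)=1$ otherwise. For $m(x)=x$,
we have $\Gamma_x(\lambda)\ge x-3/8>0$ if $x>1/2$ and $\lambda<1/8$, and
$\Gamma_x(\lambda)=x-\lambda$ otherwise. So (P) holds, and the project with
reward \eqref{eq:rm} is threshold-indexable.
\end{remark}

\section{Vanishing-discount transfer to the long-run average criterion}
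\label{s:vd}

Deterministic models usually violate Assumption~\ref{ass:erg}. For them, (V) can
be inherited from the discounted problems, after which (P) is again necessary
and sufficient. Unlike \cite[Theorem~4.5]{nm26}, the result below does not
assume an average optimality equation, positivity of $g$, or reward-bias limits
for any policy other than the all-active one.

From now on, quantities without a subscript $\beta$ refer to the average
criterion. Put
\[
\eta_\beta(x,z)\triangleq G_{\beta,x}(z)-\frac{\gamma(z)}{1-\beta},\qquad
\eta^r_\beta(x)\triangleq F_{\beta,x}(\ell^-)-\frac{\gamma^r}{1-\beta}.
\]

\begin{assumption}[Transfer hypotheses]
\label{ass:vd}
Assumption~\ref{ass:metrics} holds for the average criterion, and the following
hold as $\beta\uparrow1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The discounted project is threshold-indexable, with index $m_\beta$ and
inverse $\zeta_\beta$, and $m_\beta$ converges pointwise to a candidate index
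$m$.
\item The functions $\eta^r_\beta$ stay bounded in $\Bw$ and converge pointwise
to $\eta^r$.
\item The pairs
$(\gamma(\zeta_\beta(\mu)),\eta_\beta(\cdot,\zeta_\beta(\mu)))$ stay bounded in
$\R\times\Bw$, uniformly for $\mu$ in bounded sets. For each $x$ and almost
every $\mu$,
\[
\gamma(\zeta_\beta(\mu))\to\gamma(\zeta(\mu)),\qquad
\eta_\beta(x,\zeta_\beta(\mu))\to\eta(x,\zeta(\mu)).
\]
\end{enumerate}
\end{assumption}

The pairs in (iii) are defined for $\beta$ near $1$. Indeed, if $m$ is
unbounded, then (i) keeps $\zeta_\beta(\mu)$ bounded for bounded $\mu$.

\begin{theorem}[Transfer]
\label{the:vd}
Under Assumption~\ref{ass:vd}, condition \textup{(V)} holds and
\eqref{eq:trial} solves the average optimality equation. For all $x,x'$, locally
uniformly in $\lambda$,
\begin{equation}
\label{eq:conv}
\begin{gathered}
(1-\beta)V^*_{\beta,\lambda}(x)\to\rho_\lambda,\qquad
v_{\beta,\lambda}(x)\to\Gamma_x(\lambda),\\
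V^*_{\beta,\lambda}(x)-V^*_{\beta,\lambda}(x')\to h_\lambda(x)-h_\lambda(x').
\end{gathered}
\end{equation}
These solutions satisfy \eqref{eq:sign} iff \textup{(P)} holds.
\end{theorem}

\begin{proof}
Fix $\lambda_*<m(\ell)$. For $\beta$ near $1$ we have $\lambda_*<m_\beta(\ell)$.
Theorem~\ref{the:main}(b) then gives
$V^*_{\beta,\lambda}=\rho_{\beta,\lambda}/(1-\beta)+h_{\beta,\lambda}$, where
$\rho_{\beta,\lambda}$ and $h_{\beta,\lambda}$ are defined by \eqref{eq:trial}
with $\lambda_*,\zeta_\beta,\eta_\beta,\eta^r_\beta$ in place of
$\lambda_0,\zeta,\eta,\eta^r$. The discounted optimality equation becomes
\[
\rho_{\beta,\lambda}+h_{\beta,\lambda}(x)
=\max_a\{r(x,a)-\lambda c(x,a)+\beta\K^ah_{\beta,\lambda}(x)\}.
\]
Hypothesis (iii), applied at prices below $m(\ell)$, also covers the term
$\eta_\beta(\cdot,\ell^-)$. By dominated convergence,
$\rho_{\beta,\lambda}\to\rho_\lambda$, and $h_{\beta,\lambda}\to h_\lambda$
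pointwise and boundedly in $\Bw$. Hence
$\K^ah_{\beta,\lambda}\to\K^ah_\lambda$ pointwise, and \eqref{eq:oe} holds with
$\beta=1$. By (iii), these quantities are locally Lipschitz in $\lambda$
uniformly in $\beta$, so the convergence is locally uniform in $\lambda$.

The limit $v_\lambda(x)$ of $v_{\beta,\lambda}(x)$ is given by
\eqref{eq:vtrial} and is continuous in $\lambda$. By (i), it is nonnegative for
$\lambda<m(x)$ and nonpositive for $\lambda>m(x)$. It therefore vanishes at
$m(x)$. This is (V), and it gives $v_\lambda(x)=\Gamma_x(\lambda)$, from which
the last assertion follows.
\end{proof}

\section{Application: the scalar Kalman-filter bandit}
\label{s:kf}

We use the model of \cite[\S5.3]{nm26}. The state is a posterior variance in
$\X=[0,\infty)$, with $r(x,a)=-x$ and $c(x,a)=a$. Action $a$ sends $x$ to
$\phi_a(x)$, where
\[
\phi_0(x)=x+1,\qquad \phi_1(x)=\frac{x+1}{\theta(x+1)+1},\qquad\theta>0 .
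\]
Take $w(x)=1+x$ and, for each $\beta<1$, $\tilde w(x)=C_\beta+x$ with $C_\beta$
large. For the average criterion, $\infty\notin\Z$. Our proof of indexability
uses one earlier result about this model.

\begin{theorem}[Dance and Silander {\cite[\S\S1.4, 6, 7 of the arXiv version]{ds19}}]
\label{the:ds}
For every $\beta\in(0,1)$, the discounted project is indexable, and its Whittle
index $m_\beta$ is continuous and nondecreasing.
\end{theorem}

Both maps are increasing. Also $0<\phi_1<1/\theta$ and
$\phi_1'(x)=(\theta(x+1)+1)^{-2}\le\kappa\triangleq(1+\theta)^{-2}<1$. Writing
composition as a product, it follows that
\begin{equation}
\label{eq:exch}
\phi_1\phi_0(x)<\phi_0\phi_1(x).
\end{equation}
Let $y_1$ be the fixed point of $\phi_1$. For a finite action word $\omega$, let
$\phi_\omega$ be the map obtained by applying its actions in order.

For $z\ge0$, put $T_z(x)\triangleq\phi_{a_z(x)}(x)$. The sequence of actions
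taken from $x$ is its \emph{itinerary}. Let $S_t(x,z)$ count the ones in the
initial word $\omega$ of length $t$, and put $D_t(x,z)\triangleq\phi_\omega'(x)$,
with $D_0=1$. Thus $D_t(\cdot,z)=(T_z^t)'$ outside a finite set. A passive run
has length at most $z+1$, so
\begin{equation}
\label{eq:decay}
S_t(x,z)\ge\lfloor t/(z+2)\rfloor,\qquad
0<D_t(x,z)\le\kappa^{\lfloor t/(z+2)\rfloor}.
\end{equation}

\subsection{Failure of pointwise positivity}

\begin{proposition}
\label{pro:false}
For every $\theta>0$, we have $g_{\beta,x}(z)=1-\beta$ on the nonempty,
relatively open, off-diagonal set
$\{(x,z):\phi_1(x)<z<\min(y_1,1)\}$. Hence the average marginal resource metric
vanishes there. Thus \textup{(PCLI1)} fails, and
\cite[Conjecture~5.11]{nm26} is false.
\end{proposition}

\begin{proof}
The set is nonempty because $\phi_1(0)<\min(y_1,1)$. On it $x<y_1$, so
$x<\phi_1(x)<z$. Since $z<y_1$, a trajectory that exceeds $z$ stays above $z$.
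Starting with activity therefore gives the actions $1,0,1,1,\ldots$, and
starting with passivity gives $0,1,1,1,\ldots$. The discounted difference is
$1-\beta$.
\end{proof}

For example, one can take $\theta=1$, $x=0$ and $z=3/5$.

\subsection{Threshold dynamics and average resource metrics}

The second inequality of the next lemma is the prefix inequality from the proof
of \cite[Proposition~18]{ds19}. We include a short argument for both claims.

\begin{lemma}[Order of activation counts]
\label{lem:order}
The count $S_k(x,z)$ is nondecreasing in $x$ and nonincreasing in $z$. Moreover,
$S_k(\phi_0(x),z)\le1+S_k(\phi_1(x),z)$.
\end{lemma}

\begin{proof}
Compare trajectories from $x\le x'$ with thresholds $z\ge z'$. Suppose their
counts satisfy $S_j\le S_j'$ for $j\le k$. If $S_k<S_k'$, then
$S_{k+1}\le S'_{k+1}$. If $S_k=S_k'$, the second action word is obtained from
the first by repeatedly replacing $01$ with $10$. By \eqref{eq:exch}, each
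replacement raises the final state. So the states at time $k$ satisfy
$X_k\le X_k'$, and again $S_{k+1}\le S'_{k+1}$. This proves the first claim. For
the second, run the same induction from $k=1$, with a common initial state and
the first actions forced to be $0$ and $1$.
\end{proof}

For $z\ge y_1$, define
\[
L_z\triangleq(\phi_1(z),\phi_0(z)],\qquad
J_z\triangleq(\phi_1\phi_0(z),\phi_0\phi_1(z)].
\]

\begin{lemma}[Images of the gap]
\label{lem:gap}
\leavevmode
\begin{enumerate}
\item For $z$ in a bounded set there is a common $k_0$ such that, from time
$k_0$ on, every trajectory is active if $z<y_1$, and lies in $L_z$ if
$z\ge y_1$. The interval $L_z$ is invariant under $T_z$.
\item If $z\ge y_1$, then $J_z$ contains one or two open intervals, called gap
intervals, on each of which the itinerary is constant. Their images under
$T_z^t$, $t\ge0$, are open intervals that cover $L_z$ up to a null set.
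\item For each $z\ge0$, every nonempty open interval of states contains another
on which the itinerary is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
If $z<y_1$, the itinerary of $x$ is $0^j1^\infty$, where $j\ge0$ is least with
$x+j>z$. This gives (a) and (c) in that case.

Let $z\ge y_1$, so that $\phi_1(z)\le z$. The map $T_z$ sends $(\phi_1(z),z]$
onto $(\phi_0\phi_1(z),\phi_0(z)]$, and $(z,\phi_0(z)]$ onto
$(\phi_1(z),\phi_1\phi_0(z)]$. By \eqref{eq:exch}, it maps $L_z$ injectively
onto $L_z\setminus J_z$. A state $x\le z$ enters $(z,z+1]\subseteq L_z$ within
$z+1$ steps. A state $x>z+1$ is activated until it is at most $z+1$, and it then
exceeds $\phi_1(z)$. This takes a bounded number of steps, because
$\phi_1^n(x)\le y_1+\kappa^{n-1}/\theta$. This proves (a).

By injectivity, $L_z\setminus T_z^nL_z$ is the disjoint union of the sets
$T_z^tJ_z$, $t<n$. The set $T_z^nL_z$ has measure $\int_{L_z}D_n(y,z)\dd y$,
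which tends to zero by \eqref{eq:decay}. So the images of $J_z$ cover almost all
of $L_z$. By disjointness and injectivity, at most one point of $J_z$ ever
reaches $z$. Delete that point and the right endpoint of $J_z$. By induction,
each image of a remaining interval is an open interval that misses $z$, and so
receives a single action. This proves (b).

For (c), pass to an open subinterval on which the first $k_0$ actions are
constant. Then $T_z^{k_0}$ maps it homeomorphically onto an open interval in
$L_z$, which meets an image of a gap interval.
\end{proof}

\begin{proposition}[Average resource metrics]
\label{pro:res}
For all $x,z\ge0$, the limits $\gamma(z)\triangleq\lim_kS_k(x,z)/k$ and
$\eta(x,z)\triangleq\lim_{\beta\uparrow1}\eta_\beta(x,z)$ exist, and the
following hold.
\begin{enumerate}
\item The function $\gamma$ is independent of $x$, continuous, and
nonincreasing. The functions $\eta_\beta$ are bounded uniformly in $\beta$, $x$,
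and bounded $z$.
\item For each $x$ there is a countable set $\mathcal N(x)$ such that
$\eta_\beta(x,z_\beta)\to\eta(x,z)$ whenever $z_\beta\to z\notin\mathcal N(x)$.
\item The pair $(\gamma(z),\eta(\cdot,z))$ is an evaluation of $c$ under $a_z$.
The function $\eta(\cdot,z)$ is nondecreasing, and
$g_x(z)=\lim_{\beta\uparrow1}g_{\beta,x}(z)\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z\ge y_1$, and let $s_k^-$ and $s_k^+$ be the minimum and maximum of
$S_k(\cdot,z)$ on $L_z$. Lemma~\ref{lem:order} gives $s_k^+-s_k^-\le1$. By
invariance, $s^+_k$ is subadditive and $s_k^-$ is superadditive. Hence
$s_k^\pm/k$ have a common limit $\gamma(z)$, and
$s_k^-\le k\gamma(z)\le s_k^+$. For $z<y_1$, put $\gamma(z)=1$. In both cases,
Lemma~\ref{lem:gap}(a) shows that
$d_k(x,z)\triangleq S_k(x,z)-k\gamma(z)$ satisfies
\begin{equation}
\label{eq:dev}
|d_k|\le k_0+1\quad(k\ge0),\qquad |d_k-d_j|\le1\quad(j,k\ge k_0).
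\end{equation}
Summation by parts gives
\begin{equation}
\label{eq:abel}
\eta_\beta(x,z)=(1-\beta)\sum_{k\ge1}\beta^{k-1}d_k(x,z),
\end{equation}
so $|\eta_\beta|\le k_0+1$. Lemma~\ref{lem:order} shows that $\gamma$ is
nonincreasing. For continuity at $z$, choose $x$ whose trajectory never equals
$z$; this excludes only countably many $x$. For fixed $k$ and $z'$ near $z$, we
have $S_k(x,z')=S_k(x,z)$, and thus $|\gamma(z')-\gamma(z)|\le2(k_0+1)/k$. This
proves (a).

Let $\mathcal N(x)$ consist of all points $\phi_\omega(x)$, including $x$, and
the fixed points of the contractions $\phi_\omega$ with $\omega$ containing a
one. We prove (b) and the existence of $\eta(x,z)$ in two cases.

\emph{Rational case: $\gamma(z)=q/n$.} For $z\ge y_1$, the integers
$S_n(\cdot,z)-q$ differ by at most one on $L_z$, so they do not take both signs.
Hence, for $k\ge k_0$, the sequence $d_k,d_{k+n},\ldots$ is monotone and
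bounded, with integer increments. It is therefore eventually constant. So
$(d_k)$ and the itinerary are eventually periodic, as they also are for $z<y_1$.
It follows that \eqref{eq:abel} converges. By \eqref{eq:decay}, the period word
contains a one, so the trajectory converges to a cycle of points of
$\mathcal N(x)$. If $z\notin\mathcal N(x)$, the trajectory stays a positive
distance from $z$. It is then the same for all nearby thresholds, which gives
(b).

\emph{Irrational case.} Fix $\varepsilon>0$, and use one $k_0$ for all $z'$ near
$z$. Put $s(z')\triangleq\inf_{k\ge k_0}d_k(x,z')$. For $k\ge k_0$, the number
$d_k(x,z')-s(z')$ lies in $[0,1]$ by \eqref{eq:dev}, and is congruent to
$-k\gamma(z')-s(z')$ modulo one.

Choose continuous $1$-periodic functions with $p^-(t)\le t\le p^+(t)$ on
$[0,1]$ and with means within $\varepsilon$ of $1/2$. By equidistribution of an
irrational rotation, there is $N$ such that
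$N^{-1}\sum_{i<N}p^\pm(t-i\gamma(z))$ is within $\varepsilon$ of the mean of
$p^\pm$, uniformly in $t$. Since $\gamma$ is continuous, the same holds with
$2\varepsilon$ for all $z'$ near $z$. For these $z'$, every average of $N$
consecutive terms $d_k(x,z')$, $k\ge k_0$, is therefore within $3\varepsilon$ of
$s(z')+1/2$. Replacing $(d_k)$ in \eqref{eq:abel} by its $N$-term moving average
changes the result by $O(1-\beta)$, and so does altering finitely many terms.
Hence
\[
|\eta_\beta(x,z')-s(z')-1/2|\le3\varepsilon+C(1-\beta),
\]
with $C$ depending only on $N$ and $k_0$. Taking $z'=z$ shows that
$\eta(x,z)=s(z)+1/2$ exists. If $z\notin\mathcal N(x)$, each fixed $d_k(x,\cdot)$
is continuous at $z$. Comparing the first $N$-term averages gives
$|s(z')-s(z)|\le7\varepsilon$ for $z'$ near $z$, and (b) follows.

For (c), let $\beta\uparrow1$ in
$\gamma(z)+\eta_\beta(x,z)=a_z(x)+\beta\eta_\beta(T_z(x),z)$ and in
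\[
g_{\beta,x}(z)=1+\beta\eta_\beta(\phi_1(x),z)-\beta\eta_\beta(\phi_0(x),z).
\]
Monotonicity and nonnegativity follow from \eqref{eq:abel} and
Lemma~\ref{lem:order}.
\end{proof}

\subsection{The index and condition (V)}

For $0<\beta\le1$, put $W_\beta(y,z)\triangleq\sum_{t\ge0}\beta^tD_t(y,z)$, and
define
\begin{equation}
\label{eq:index}
m(z)\triangleq\int_{\phi_1(z)}^{\phi_0(z)}W_1(y,z)\dd y,\qquad z\ge0 .
\end{equation}
This formula has no denominator, so states with $g_z(z)=0$ need no separate
treatment.

\begin{proposition}
\label{pro:V}
The indices $m_\beta$ increase to $m$ locally uniformly, and
Assumption~\ref{ass:vd} holds. The functions $h_\lambda$ in \eqref{eq:trial}
satisfy
\begin{equation}
\label{eq:slope}
h_{m(z)}(x)-h_{m(z)}(x')=\int_x^{x'}W_1(y,z)\dd y,\qquad x,x',z\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\beta<1$ and $z\ge0$. Put $\lambda=m_\beta(z)$ and
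$U=-V^*_{\beta,\lambda}$. The function $U$ is an infimum, over action sequences,
of $(1-\beta)^{-1}$-Lipschitz functions, so it is Lipschitz. By
Theorem~\ref{the:ds}, the $z$-policy is optimal, and hence
$U(x)=x+\lambda a_z(x)+\beta U(T_z(x))$. Preimages of null sets under $T_z$ are
null. We may therefore differentiate almost everywhere and iterate, which gives
$U'=W_\beta(\cdot,z)$ almost everywhere. Both actions are optimal at $z$, so
\[
m_\beta(z)=\beta\bigl[U(\phi_0(z))-U(\phi_1(z))\bigr]
=\beta\int_{\phi_1(z)}^{\phi_0(z)}W_\beta(y,z)\dd y .
\]
Thus $m_\beta(z)$ increases with $\beta$, and by \eqref{eq:decay},
\[
0\le m(z)-m_\beta(z)\le(z+1)\sum_{t\ge0}(1-\beta^{t+1})\,
\kappa^{\lfloor t/(z+2)\rfloor}.
\]
The convergence is therefore locally uniform, and $m$ is continuous and
nondecreasing. Since $m(z)\ge\phi_0(z)-\phi_1(z)\to\infty$, it is a candidate
index.

For the all-active policy, take $\gamma(\ell^-)=1$, $\eta(\cdot,\ell^-)=0$,
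$\gamma^r=-y_1$ and $\eta^r(x)=\sum_t(y_1-\phi_1^t(x))$. The terms of this
series are bounded by $\kappa^t|x-y_1|$, which gives
Assumption~\ref{ass:vd}(ii). Assumption~\ref{ass:metrics} and the bounds in
Assumption~\ref{ass:vd}(iii) follow from Proposition~\ref{pro:res}, since $\eta$
is a pointwise limit of Borel functions.

If $\mu<m(0)$, then $\zeta_\beta(\mu)=\zeta(\mu)=\ell^-$ for $\beta$ near $1$.
For all but countably many $\mu>m(0)$, the set $m^{-1}(\mu)$ is a single point
outside $\mathcal N(x)$. For these prices $\zeta_\beta(\mu)\to\zeta(\mu)$, and
Proposition~\ref{pro:res}(a),(b) gives the limits in
Assumption~\ref{ass:vd}(iii).

Finally, integrate $U'=W_\beta(\cdot,z)$ and let $\beta\uparrow1$. The locally
uniform convergence in \eqref{eq:conv} gives \eqref{eq:slope}.
\end{proof}

By Theorem~\ref{the:vd}, condition (V) holds.

\subsection{Condition (P)}

We know that $g\ge0$, but Proposition~\ref{pro:false} shows that $g$ vanishes on
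open sets. The next lemma is used to show that the integrals in (P) do not
vanish.

\begin{lemma}[Distinct thresholds give distinct slopes]
\label{lem:rigid}
Let $0\le z_1<z_2$. There is no nonempty open subinterval of $(z_1,z_2)$ on
which $h_{m(z_1)}-h_{m(z_2)}$ is constant. In particular, $m$ is strictly
increasing.
\end{lemma}

\begin{proof}
Suppose that $I$ is such an interval. By Lemma~\ref{lem:gap}(c), applied twice,
we may assume that each $z_i$-policy has a constant itinerary $\omega^i$ on $I$.
The word $\omega^1$ begins with $1$, and $\omega^2$ begins with $0$. Let
$\omega^i[t]$ be the initial word of length $t$, and put
\[
\Phi_i(\xi)\triangleq\sum_{t\ge0}\phi'_{\omega^i[t]}(\xi),\qquad
\xi\in\mathbb C,\ \operatorname{Re}\xi>0 .
\]
Both $\phi_0$ and $\phi_1(\xi)=1/(\theta+1/(\xi+1))$ map this half-plane into
itself, and $|\phi_1'|\le\kappa$ on it. By the first bound in \eqref{eq:decay},
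each series converges uniformly and is holomorphic.

On $I$ we have $\Phi_i=W_1(\cdot,z_i)$, so \eqref{eq:slope} gives
$\Phi_1=\Phi_2$ there. The identity theorem extends this equality to the
half-plane. Let $\xi\to\infty$ along the real axis. Then
$\Phi_1(\xi)=1+O(\phi_1'(\xi))\to1$, whereas
$\Phi_2(\xi)\ge1+\phi_0'(\xi)=2$. This is a contradiction.

If $m(z_1)=m(z_2)$, the difference $h_{m(z_1)}-h_{m(z_2)}$ would vanish
identically. This proves the last claim.
\end{proof}

\begin{proposition}
\label{pro:P}
Condition \textup{(P)} holds.
\end{proposition}

\begin{proof}
Fix $x$. Since $g\ge0$, it suffices to show that $\Gamma_x(\lambda)\ne0$ for
$\lambda\ne m(x)$ close to $m(x)$.

Suppose that $x<y_1$, or that $x=y_1$ and $\lambda<m(x)$. As $m$ is strictly
increasing, the thresholds $\zeta(\mu)$ for $\mu$ strictly between $\lambda$ and
$m(x)$ lie below $\phi_1(x)\le y_1$, provided $\lambda$ is close to $m(x)$. Both
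successors of $x$ are then active forever. Hence $g_x(\zeta(\mu))=1$, and
$\Gamma_x(\lambda)=m(x)-\lambda\ne0$.

In the remaining cases, $x\ge y_1$ and $\lambda=m(z)$ with $z\ne x$ and
$\phi_1(x)\le z<\phi_0(x)$. Let $O\subseteq L_x$ be the open interval between
$x$ and $z$. For $y\in O$, the $y$-policy is passive at $\phi_1(x)$ and active
at $\phi_0(x)$. The evaluation equations at these two states give
\[
g_x(y)=1+\eta(\phi_1(x),y)-\eta(\phi_0(x),y)
=\eta(\phi_0\phi_1(x),y)-\eta(\phi_1\phi_0(x),y).
\]
The function
\[
E\triangleq h_{m(x)}-h_{m(z)}=\int_{m(x)}^{m(z)}\eta(\cdot,\zeta(\mu))\dd\mu
\]
is monotone by Proposition~\ref{pro:res}(c), and
$\Gamma_x(\lambda)=E(\phi_1\phi_0(x))-E(\phi_0\phi_1(x))$.

Assume that $\Gamma_x(\lambda)=0$. Then $E$ is constant on $J_x$. By
Lemma~\ref{lem:gap}(b), there is a gap interval $B\subseteq J_x$ with
$T_x^tB\cap O\ne\varnothing$ for some $t$. Take the least such $t$. For $s<t$,
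the open interval $T_x^sB$ misses $O$, and hence misses its closure. So the $x$-
and $z$-policies take one and the same action throughout $T_x^sB$.

By the proof of Theorem~\ref{the:main}(c), the pair $(\rho_{m(y)},h_{m(y)})$ is
an evaluation of $r-m(y)c$ under $a_y$, for $y=x$ and $y=z$. Subtracting the two
evaluation equations cancels the reward and shows that $E-E\circ T_x$ is
constant on $T_x^sB$ for each $s<t$. By induction, $E$ is constant on $T_x^tB$.
It is thus constant on a nonempty open subinterval of $O$, contrary to
Lemma~\ref{lem:rigid}.
\end{proof}

\subsection{Average indexability and the PCL identities}

\begin{theorem}[Average-cost Kalman-filter bandit]
\label{the:kf}
For every $\theta>0$, the project is threshold-indexable under the long-run
average criterion. Its Whittle index is \eqref{eq:index}, which is continuous,
strictly increasing, unbounded, and the locally uniform limit of the discounted
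indices. The associated biases are the limits of the normalized discounted value
functions. For every $\lambda$, the $\zeta(\lambda)$-policy maximizes the lower
long-run average net reward over all policies, from every initial state.
\end{theorem}

\begin{proof}
Proposition~\ref{pro:V} and Theorem~\ref{the:vd} give (V) and the convergence
statements. Proposition~\ref{pro:P} gives (P), so Theorem~\ref{the:main}(a)
applies. Strict monotonicity is in Lemma~\ref{lem:rigid}.

For the last claim, \eqref{eq:oe} gives, under any policy,
\[
\mathbb E\sum_{t<N}(-X_t-\lambda A_t)\le
N\rho_\lambda+h_\lambda(X_0)-\mathbb Eh_\lambda(X_N).
\]
If $\liminf_N\mathbb EX_N/N=0$, the lower average is at most $\rho_\lambda$,
because $h_\lambda\in\Bw$. Otherwise $\mathbb EX_N$ grows at least linearly, and
the average is $-\infty$. Under the $\zeta(\lambda)$-policy equality holds and
the trajectory is bounded, so its average is $\rho_\lambda$.
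\end{proof}

Conjecture~5.13 of \cite{nm26} asserts that the MP index on regular states has a
continuous, nondecreasing and unbounded extension, to which the discounted
indices converge. On regular states that index is $\lim_\beta m_\beta$, by
\cite[Proposition~5.12]{nm26}. So Theorem~\ref{the:kf} proves the conjecture,
with extension \eqref{eq:index}. We close with the two identities of
\cite[Conjecture~5.14]{nm26}.

\begin{proposition}
For $x,z\ge0$, the limits
$F(z)\triangleq\lim_{\beta\uparrow1}(1-\beta)F_{\beta,x}(z)$ and
$f_x(z)\triangleq\lim_{\beta\uparrow1}f_{\beta,x}(z)$ exist. With
$G\triangleq\gamma$, and for $0\le z_1<z_2$,
\[
F(z_2)-F(z_1)=\int_{z_1}^{z_2}m(y)\dd G(y),\qquad
f_x(z)-m(z)g_x(z)=\int_z^xg_x(y)\dd m(y).
\]
\end{proposition}

\begin{proof}
The $z$-policy is discount-optimal at price $m_\beta(z)$. Hence
\[
F_{\beta,x}(z)=V^*_{\beta,m_\beta(z)}(x)+m_\beta(z)G_{\beta,x}(z),\qquad
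f_{\beta,x}(z)=v_{\beta,m_\beta(z)}(x)+m_\beta(z)g_{\beta,x}(z).
\]
By \eqref{eq:conv} and Proposition~\ref{pro:res}, the limits are
$F(z)=\rho_{m(z)}+m(z)G(z)$ and $f_x(z)=\Gamma_x(m(z))+m(z)g_x(z)$. The latter
is the second identity. By \eqref{eq:trial},
$\rho_{m(z_2)}-\rho_{m(z_1)}=-\int_{z_1}^{z_2}G\dd m$. Since $G$ and $m$ are
continuous and monotone, integration by parts gives the first.
\end{proof}

Both identities extend to the all-active policy. Its gains equal those at $z=0$,
and its marginal identity is (V).

\section{Conclusions}
\label{s:concl}

Threshold-indexability of a discounted real-state project is equivalent to one
Volterra--Stieltjes equation together with a sign condition on integrals of the
marginal resource metric. Under the average criterion the same two conditions
are sufficient, and they produce a solution of the optimality equation. They are
also necessary for uniformly ergodic projects, and for the vanishing-discount
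solutions of Theorem~\ref{the:vd}. We have not proved necessity for general
multichain average-reward projects, where biases need not be unique.

The scalar Kalman-filter bandit shows that the weaker sign condition is needed.
Its average marginal resource metric vanishes on an open set, yet the project is
threshold-indexable, and formula \eqref{eq:index} gives its index at every
state.

\end{document}
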